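\documentclass[aps,pra,onecolumn,amsmath,amssymb]{revtex4-2}
\usepackage{bm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Femp}{F_\tau^{\text{(emp)}}}
\newcommand{\Fall}{F_\tau^{\text{(all)}}}
\newcommand{\FG}{F_\tau^{\text{(Gauss)}}}
\newcommand{\Fiid}{F_1^{\text{(iid)}}}
\newcommand{\Rt}{\mathcal{R}_\tau}
\newcommand{\Nt}{\mathcal{N}_\tau}
\newcommand{\V}{\mathcal{V}}

\begin{document}

\title{Kinetic information in the empirical distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how much a single histogram of a Markov jump process reveals about kinetic parameters, such as an overall rate or the heights of barriers. At equilibrium, we show that the Fisher information about the logarithm of the overall rate equals, up to universal constant factors, the mean number of new states that the trajectory discovers. This holds for every network, finite or infinite, and for every observation time. Away from equilibrium we prove an upper bound involving the same number and the entropy production. It is a thermodynamic uncertainty relation for all nonlinear functions of the histogram, and its dissipative coefficient is optimal. A driven ring of $d$ states reaches information of order $d^2$, whereas no equilibrium system exceeds order $d$. We also bound the finite-time error of the Gaussian formula of Smiga \emph{et al.} For the damping rate of a thermal oscillator, where that formula gives zero, the information diverges logarithmically in time.
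\end{abstract}

\maketitle

\section{Introduction}

Consider a system that jumps among $d$ states, with $2\le d\le\infty$, according to the master equation
\begin{equation}
\frac{dp_x}{dt}=\sum_{y\ne x}\big(W_{xy}p_y-W_{yx}p_x\big)=:(\mathbb W\bm p)_x .
\end{equation}
The rates depend on an unknown parameter $\theta$. An experimenter follows the stationary trajectory $X_t$ for a time $\tau$, but stores only the time $L_x$ spent in each state. The resulting histogram $q_x=L_x/\tau$ is the empirical distribution (ED). Every statistic $\Theta(\bm q)$ obeys the Cram\'er--Rao bound
\begin{equation}\label{eq:CR}
\frac{\big(\partial_\theta\E[\Theta]\big)^2}{\var(\Theta)}\le\Femp ,
\end{equation}
where $\Femp$ is the Fisher information (FI) of the law of $\bm q$.

Smiga, Radaelli, Binder and Landi~\cite{Smiga} computed the part of $\Femp$ that grows linearly in $\tau$, treating $\bm q$ as Gaussian. Under detailed balance, with $\bm p$ now the steady state and $u_x=\partial_\theta\ln p_x$, their result can be written as
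\begin{equation}\label{eq:Gauss}
\FG=\frac{\tau}{4}\sum_{x\ne y}W_{xy}p_y\,(u_x-u_y)^2 .
\end{equation}
It vanishes if $\theta$ does not affect $\bm p$. Two parameters in their examples, the overall rate $\kappa$ of a three-level model and the bath coupling $\gamma$ of an oscillator, are for this reason set aside as inaccessible to the ED.

A slow process, however, leaves a rougher histogram than a fast one. We ask how much information this roughness carries. In the Gaussian picture the covariance of $\bm q$ is proportional to $1/\kappa$, which contributes $(d-1)/2$ to the FI of $\ln\kappa$. This is the term dropped as subleading in Ref.~\cite{Smiga}. It cannot be the general answer, since it is independent of $\tau$ and is infinite for the oscillator. We will see that it can also be too small by a factor of order $d$.

The closest earlier bounds are response versions of the thermodynamic uncertainty relation~\cite{Barato,Ptaszynski,Kwon}. In particular, Kwon \emph{et al.}~\cite{Kwon} proved at all times that the squared response to a change of barriers, divided by the variance, is at most half the entropy production times the largest squared barrier sensitivity. Their result covers observables that are \emph{linear} in the occupation times and currents, and these do not respond at all at equilibrium. For a nonlinear statistic, the available bound is the FI of the whole trajectory, which is set by the dynamical activity. The occupation uncertainty relations of Ref.~\cite{Macieszczak} also concern linear observables. The clock uncertainty relations of Refs.~\cite{Prech,Zheng} use records in which jumps are counted, and the ED contains no such counts. Finally, Pemmasani~\cite{Pemmasani} showed that the \emph{law} of the occupation times determines a generic finite rate matrix up to time reversal. Our question is the quantitative one of how much a single realization reveals.

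\subsection{Summary of the main results}

Let $R$ be the number of nonempty bins of the histogram. The answer is governed by
\begin{equation}
\Rt=\E[R]-1 ,
\end{equation}
the mean number of jumps that land on a state not visited before. We also need the stationary fluxes $f_{xy}=W_{xy}p_y$ and the quantities
\begin{equation}
\Nt=\tau\sum_{x\ne y}f_{xy},\qquad
\sigma_\tau=\tau\sum_{x<y}(f_{xy}-f_{yx})\ln\frac{f_{xy}}{f_{yx}},\qquad
\Gamma_\tau=\tau\sum_{x<y}\Big(\sqrt{f_{xy}}-\sqrt{f_{yx}}\Big)^2 .
\end{equation}
The first is the mean number of jumps and the second is the entropy production. The third satisfies $\Gamma_\tau\le\sigma_\tau/4$, vanishes under detailed balance, and stays finite when some transitions are one-way. Outside the examples, $c$ and $C$ denote positive numerical constants. They may change from line to line, but never depend on the network, the rates or $\tau$.

Suppose first that all rates are proportional to $\kappa$. Under detailed balance, for every $\tau>0$,
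\begin{equation}\label{eq:law}
c\,\Rt\le\Femp(\ln\kappa)\le C\,\Rt .
\end{equation}
The full trajectory has $\Fall(\ln\kappa)=\Nt$. Thus, up to universal factors, \emph{the fraction of the information that survives in the histogram is the fraction of jumps that discover a new state}.

More generally, call $\theta$ \emph{kinetic} if $\partial_\theta W_{xy}=b_{xy}W_{xy}$ with $b_{xy}=b_{yx}$, as when barriers are raised or lowered. Put $b_{\max}=\sup|b_{xy}|$ and let $\Fiid=\sum_xp_xu_x^2$ be the FI of one sample from $\bm p$. With or without detailed balance, we prove that
\begin{equation}\label{eq:TUR}
\Femp\le\Fiid+b_{\max}^2\Big(\sqrt{2\Gamma_\tau}+C\sqrt{\Rt}\Big)^2
\le\Fiid+b_{\max}^2\Big(\sqrt{\sigma_\tau/2}+C\sqrt{\Rt}\Big)^2 .
\end{equation}
Here $\Fiid=0$ under detailed balance, and also for $\theta=\ln\kappa$. Through Eq.~\eqref{eq:CR}, this is an uncertainty relation for every function of the histogram. The coefficient $1/2$ is the same as for linear observables and cannot be lowered. By Eq.~\eqref{eq:law}, the additional term is necessary and has the right order.

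Section~\ref{sec:setup} fixes the setting. We derive Eq.~\eqref{eq:TUR} in Sec.~\ref{sec:upper} and the lower bound of Eq.~\eqref{eq:law} in Sec.~\ref{sec:lower}. Section~\ref{sec:Gauss} bounds the error of Eq.~\eqref{eq:Gauss}, and Sec.~\ref{sec:examples} gives examples. Table~\ref{tab:summary} collects the results, none of which assumes Gaussian statistics.

\begin{table}[ht]
\caption{Fisher information of the empirical distribution. The first three rows hold for every network and every $\tau$. The symbol $\asymp$ means equality up to universal factors. On the ring, $k_\pm$ are the hopping rates and $\tau$ runs along the times specified in Sec.~\ref{sec:ring}.}
\label{tab:summary}
\begin{ruledtabular}
\begin{tabular}{lllc}
Process & Parameter & Result & Eq.\\ \hline
Detailed balance & $\ln\kappa$ & $\Femp\asymp\Rt$ & \eqref{eq:law}\\[2pt]
General & kinetic & $\Femp\le\Fiid+b_{\max}^2\big(\sqrt{\sigma_\tau/2}+C\sqrt{\Rt}\big)^2$ & \eqref{eq:TUR}\\[2pt]
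Detailed balance & any & $\big|(\Femp)^{1/2}-(\FG)^{1/2}\big|\le(2\Fiid)^{1/2}+Cb_{\max}\sqrt{\Rt}$ & \eqref{eq:error}\\[2pt]
Driven ring, $d\ll\tau\ll d^2$ & $\ln\kappa$ & $\Femp\ge[1-o(1)]\,\tau(k_+-k_-)^2/(k_++k_-)$ & \eqref{eq:ring}
\end{tabular}
\end{ruledtabular}
\end{table}

\section{Fisher information of a compressed trajectory}\label{sec:setup}

We assume that the process is irreducible and stationary, with $\Nt<\infty$. We write $r_x=\sum_yW_{yx}$ for the escape rates, with $W_{xx}=0$, and $N_{xy}$ for the number of jumps $y\to x$. Let $\partial_\theta W_{xy}=g_{xy}W_{xy}$, with $g$ bounded and $\Fiid<\infty$. As usual, the law of the trajectory is assumed to be differentiable in quadratic mean, which is automatic for $\theta=\ln\kappa$. Its score, the derivative of the log-likelihood, is
\begin{equation}\label{eq:score}
S=u_{X_0}+S_g,\qquad S_g=\sum_{x\ne y}g_{xy}\big(N_{xy}-W_{xy}L_y\big).
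\end{equation}
The term $S_g$ is a martingale, so $\E[S_g|X_0]=0$ and $\E[S_g^2]=\sum g_{xy}^2\E[N_{xy}]$.

Write $\|\cdot\|$ for the root mean square. The FI of any record $Y$ of the trajectory is $\|\E[S|Y]\|^2$. In particular,
\begin{equation}\label{eq:projection}
\Femp=\big\|\E[S|\bm q]\big\|^2\ge\frac{\E[\Theta S]^2}{\var(\Theta)}
\end{equation}
for every square-integrable $\Theta(\bm q)$. Moreover, $\E[\Theta S]=\partial_\theta\E[\Theta]$ whenever $\E[\Theta^2]$ is locally bounded in $\theta$.

\section{Fisher information of kinetic parameters}\label{sec:upper}

To prove Eq.~\eqref{eq:TUR}, we show that the number of jumps still has almost Poissonian variance after the histogram has been revealed.

\subsection{Jump statistics at fixed histogram}

Let $\V$ be the set of visited states. For each state in $\V$ other than $X_\tau$, record the last jump out of it. These $R-1$ jumps form the last-exit tree $\mathcal T$. We will prove, for the enlarged record $Y=(\bm q,X_0,X_\tau,\mathcal T)$ and any bounded symmetric $b$, that
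\begin{equation}\label{eq:core}
\big\|\E[S_b|Y]\big\|\le b_{\max}\Big(\sqrt{2\Gamma_\tau}+C\sqrt{\Rt}\Big).
\end{equation}
This implies Eq.~\eqref{eq:TUR}, because $\bm q$ is a function of $Y$, and $u_{X_0}$ is a function of $Y$ orthogonal to $\E[S_b|Y]$.

Label each transition $y\to x$ within $\V$ by the vector $v=\bm e_x-\bm e_y\in\mathbb Z^{\V}$. Put $\mu_v=W_{xy}L_y$, and let $K_v$ count the jumps of type $v$ other than those recorded in $\mathcal T$. Given $Y$, \emph{the $K_v$ are distributed as independent Poisson variables of means $\mu_v$, conditioned on}
\begin{equation}\label{eq:constraint}
\sum_vK_v\,v=m:=\bm e_{X_\tau}-\bm e_{X_0}-\sum_{v\in\mathcal T}v .
\end{equation}
This description is due to Refs.~\cite{Keane,Huang}. Appendix~\ref{app:law} recalls the argument for general rates.

A subscript $Y$ will denote conditioning on $Y$. Since $S_b-\sum_vb_vK_v$ is a function of $Y$, the law of total variance gives
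\begin{equation}\label{eq:Omega}
\big\|\E[S_b|Y]\big\|^2\le b_{\max}^2\Rt+\E[\Omega],\qquad
\Omega=\sum_vb_v^2\,\E_Y[K_v]-\var_Y\Big(\sum_vb_vK_v\Big).
\end{equation}
Without the constraint~\eqref{eq:constraint}, $\Omega$ would vanish. We must therefore bound the variance that the constraint removes.

\subsection{Variance of the unobserved jumps}

Fix $Y$ and introduce an auxiliary time $t\in[0,1]$. Let $Z_t$ be the walk on $\mathbb Z^{\V}$ that starts at $0$ and takes each step $v$ at rate $\mu_v$, and let $P_t$ be its law. The $K_v$ are distributed as the step counts of the bridge conditioned on $Z_1=m$. The position of this bridge at time $t$, and its probability flux from $z$ to $z+v$, are described by
\begin{equation}
\pi_t(z)=\frac{P_t(z)P_{1-t}(m-z)}{P_1(m)},\qquad
\phi_v(t,z)=\frac{P_t(z)\,\mu_v\,P_{1-t}(m-z-v)}{P_1(m)} .
\end{equation}
Note that $\sum_z\phi_v(t,z)=\E_Y[K_v]$ for every $t$.

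Choose a continuous weight $\psi\ge0$ with $\int_0^1\psi=1$, and let $A$ be the sum of $\psi(t)b_v$ over the steps $(t,v)$ of the bridge. Given the counts, the step times are independent and uniform. The conditional mean of $A$ is therefore $\sum b_vK_v$, and its conditional variance is $(\int\psi^2-1)\sum b_v^2K_v$. Hence
\begin{equation}\label{eq:OmegaA}
\Omega=\Big(\int_0^1\psi^2\Big)\sum_vb_v^2\,\E_Y[K_v]-\var_Y(A).
\end{equation}

Given the bridge up to time $t$, the expectation of $A$ is the part already accumulated plus a function $U_t(Z_t)$, where $U_t(z)$ is continuous in $t\in(0,1)$. This conditional expectation is a martingale. Its variance is at least the expected sum of its squared jumps, so
\begin{equation}
\var_Y(A)\ge\int_0^1dt\sum_{v,z}\phi_v(t,z)\big[\psi(t)b_v+U_t(z+v)-U_t(z)\big]^2 .
\end{equation}
We now pair opposite fluxes, as in proofs of uncertainty relations~\cite{Shiraishi}. The terms $(v,z)$ and $(-v,z+v)$ have the same $b_v$ and opposite increments of $U_t$. For real $a,a'$ and nonnegative $\phi,\phi'$, not both zero,
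\[
\phi(a+a')^2+\phi'(a-a')^2\ge\frac{4\phi\phi'}{\phi+\phi'}\,a^2\ge\Big[\phi+\phi'-2\big(\sqrt\phi-\sqrt{\phi'}\big)^2\Big]a^2 .
\]
Inserting this in Eq.~\eqref{eq:OmegaA} eliminates $U_t$:
\begin{equation}\label{eq:OmegaD}
\Omega\le2b_{\max}^2\int_0^1\psi(t)^2D(t)\,dt,\qquad
D(t)=\sum_{\pm v}\sum_z\Big(\sqrt{\phi_v(t,z)}-\sqrt{\phi_{-v}(t,z+v)}\Big)^2 .
\end{equation}
Here $\sum_{\pm v}$ counts each pair $\{v,-v\}$ once. Expanding the square gives
\begin{equation}\label{eq:Dexact}
D(t)=\sum_v\big(\E_Y[K_v]-\mu_v\big)+H+2\sum_{\pm v}\sqrt{\mu_v\mu_{-v}}\;\epsilon_v(t),
\end{equation}
where
\begin{equation}
H=\sum_{\pm v}\big(\sqrt{\mu_v}-\sqrt{\mu_{-v}}\big)^2,\qquad
\epsilon_v(t)=1-\sum_z\sqrt{\pi_t(z)\pi_t(z+v)}\in[0,1].
\end{equation}

The number $\epsilon_v$ measures how much $\pi_t$ changes when it is shifted by one step. Put $\beta_v=\min(\mu_v,\mu_{-v})$. In Appendix~\ref{app:overlap} we use a correlation inequality for the XY model to show that
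\begin{equation}\label{eq:overlap}
\sum_v\beta_v\,\epsilon_v(t)\le B(t):=\frac{3(R-1)}{t(1-t)} .
\end{equation}
This is the central estimate. The sum runs over all transitions among the visited states, yet it is bounded by the number of those states, whatever the rates. Since $\sqrt{\mu_v\mu_{-v}}=\beta_v+\sqrt{\beta_v}\,|\sqrt{\mu_v}-\sqrt{\mu_{-v}}|$ and $\epsilon_v^2\le\epsilon_v$, the Cauchy--Schwarz inequality bounds the last term of Eq.~\eqref{eq:Dexact} by $B+2\sqrt{HB}$. Thus
\begin{equation}\label{eq:Dbound}
D(t)\le\sum_v\big(\E_Y[K_v]-\mu_v\big)+\Big(\sqrt H+\sqrt{B(t)}\Big)^2 .
\end{equation}

\subsection{Average over histograms}

Let $t_x$ be the first time the original process is at $x$, and let $L_y(s)$ be its occupation time up to $s$. The integrated rate of jumps to new states is
\begin{equation}\label{eq:Lambda}
\Lambda=\sum_{x,y}W_{xy}\,L_y\big(\min(t_x,\tau)\big),\qquad\E[\Lambda]=\Rt .
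\end{equation}
Every transition to an unvisited state is included in $\Lambda$, so $\sum_v\mu_v\ge\sum_yr_yL_y-\Lambda$. The right-hand side has mean $\Nt-\Rt$, which is also the mean of $\sum_vK_v$. The first term of Eq.~\eqref{eq:Dbound} therefore has a nonpositive mean.

For the second term, Appendix~\ref{app:H} shows that
\begin{equation}\label{eq:H}
\sqrt{\E[H]}\le\sqrt{\Gamma_\tau}+C\sqrt{\Rt} .
\end{equation}
By Minkowski's inequality, $\E[D(t)]\le\omega(t)^2$ with $\omega(t)=\sqrt{\Gamma_\tau}+C\sqrt{\Rt/[t(1-t)]}$. We choose $\psi\propto1/\omega$. Jensen's inequality then gives
\begin{equation}
\int_0^1\psi^2\omega^2=\Big(\int_0^1\frac1\omega\Big)^{-2}\le\Big(\int_0^1\omega\Big)^2=\Big(\sqrt{\Gamma_\tau}+\pi C\sqrt{\Rt}\Big)^2 .
\end{equation}
Together with Eqs.~\eqref{eq:Omega} and~\eqref{eq:OmegaD}, this proves Eq.~\eqref{eq:core}. Equation~\eqref{eq:TUR} and the upper bound in Eq.~\eqref{eq:law} follow.

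\section{Fisher information of the overall rate}\label{sec:lower}

We now assume detailed balance and construct a statistic that extracts information of order $\Rt$. Take the rates to be $e^\theta W_{xy}$ and work at $\theta=0$. Define
\begin{equation}
\Delta_x=\sum_yW_{xy}L_y-r_xL_x,\qquad a_x=\sum_yW_{xy}L_y+r_xL_x .
\end{equation}
The residual $\Delta_x=\tau(\mathbb W\bm q)_x$ measures how far the histogram is from solving the stationarity equation at $x$. Put $\delta_x=\ind[X_\tau=x]-\ind[X_0=x]$, and let $n_x$ count the jumps into or out of $x$. Then
\begin{equation}\label{eq:M}
M_x=\delta_x-\Delta_x
\end{equation}
is a martingale in $\tau$ with jumps $\pm1$. Its quadratic variation is $n_x$, whose compensator is $a_x$. In particular, $\E[M_x^2]=\E[n_x]=2p_xr_x\tau$.

Let $\mathcal F$ be a finite set of states with $r_x\tau\ge1$. Our statistic is
\begin{equation}\label{eq:test}
\Theta=\sum_{x\in\mathcal F}w_x\big(\Delta_x^2-a_x\big)+\ind[R=1],\qquad w_x=\frac{\E[n_x]}{\E[n_x^2]},
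\end{equation}
with all coefficients frozen at $\theta=0$. The sum measures the roughness of the histogram. The last term accounts for states whose lifetime exceeds $\tau$. The two contributions will be measured by
\begin{equation}
Q=\sum_{x\in\mathcal F}\frac{\E[n_x]^2}{\E[n_x^2]},\qquad Q'=\sum_xp_xr_x\tau\,e^{-r_x\tau}=-\partial_\theta\Prob(R=1).
\end{equation}

Time reversal preserves $\Delta_x$ and changes the sign of $\delta_x$, so $\E[\delta_x\Delta_x]=0$. By the spectral theorem, $\Prob(X_\tau=x|X_0=x)=\int e^{-\lambda\tau}\eta_x(d\lambda)$ for a probability measure $\eta_x$ on $[0,\infty)$ of mean $r_x$. Therefore
\begin{equation}
V_x(\tau):=\E[\Delta_x^2]=\E[M_x^2]-\E[\delta_x^2]=2p_x\int\big(\lambda\tau-1+e^{-\lambda\tau}\big)\,\eta_x(d\lambda).
\end{equation}
Rescaling time shows that the mean of $\Delta_x^2$ at parameter $\theta$ is $e^{-2\theta}V_x(e^\theta\tau)$. Its derivative at $\theta=0$ is
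\[
-2p_x\int\chi(\lambda\tau)\,\eta_x(d\lambda),\qquad\chi(s)=s-2+(s+2)e^{-s}.
\]
Since $\chi''(s)=se^{-s}\ge0$, $\chi(0)=0$ and $\chi(1)>1/10$, Jensen's inequality bounds the integral below by $\chi(r_x\tau)\ge r_x\tau/10$ for $x\in\mathcal F$. The mean of $a_x$ does not depend on $\theta$. Consequently,
\begin{equation}\label{eq:signal}
-\partial_\theta\E[\Theta]\ge Q/10+Q' .
\end{equation}

Let $Q_*$ be the limit of $Q$ as $\mathcal F$ exhausts all states with $r_x\tau\ge1$. It is finite, since $Q\le2\Nt$. Appendix~\ref{app:variance} proves that
\begin{equation}\label{eq:noise}
\var(\Theta)\le C(Q+\Rt),\qquad\Rt\le4(Q_*+Q').
\end{equation}
Inserting Eqs.~\eqref{eq:signal} and~\eqref{eq:noise} in Eq.~\eqref{eq:CR} and passing to the limit gives $\Femp\ge c(Q_*+Q')\ge c\,\Rt/4$. This completes the proof of Eq.~\eqref{eq:law}.

\section{Accuracy of the Gaussian formula}\label{sec:Gauss}

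Equation~\eqref{eq:core} also controls parameters that do change the steady state. Suppose that detailed balance holds for all $\theta$. Differentiating it gives $g_{xy}=b_{xy}+(u_x-u_y)/2$, where now $b_{xy}=(g_{xy}+g_{yx})/2$. Accordingly, $S_g=S_b+S'$ with
\begin{equation}
S'=\frac{u_{X_\tau}-u_{X_0}}2-\frac12\sum_{x\ne y}(u_x-u_y)W_{xy}L_y .
\end{equation}
The variance formula below Eq.~\eqref{eq:score} gives $\|S'\|^2=\FG$ exactly. The sum in $S'$ is a function of $\bm q$, so
\[
\E[S|\bm q]-S'=\E\Big[\frac{u_{X_\tau}+u_{X_0}}2\Big|\bm q\Big]-\frac{u_{X_\tau}-u_{X_0}}2+\E[S_b|\bm q].
\]
The mean squares of $(u_{X_\tau}\pm u_{X_0})/2$ add up to $\Fiid$. The triangle inequality and Eq.~\eqref{eq:core}, with $\Gamma_\tau=0$, now yield
\begin{equation}\label{eq:error}
\Big|\sqrt{\Femp}-\sqrt{\FG}\Big|\le\sqrt{2\Fiid}+C\,b_{\max}\sqrt{\Rt} .
\end{equation}
The detailed-balance formula of Ref.~\cite{Smiga} is thus accurate as soon as its value is large compared with $\Fiid+b_{\max}^2\Rt$. This criterion involves no mixing time and applies to infinite alphabets.

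\section{Examples}\label{sec:examples}

\subsection{Finite networks and lattice diffusion}

For a finite network at equilibrium, $\Rt$ increases to $d-1$. The information on $\ln\kappa$ therefore stays below $C(d-1)$ and is of that order at long times. For the three-level model of Ref.~\cite{Smiga} it is nonzero, but no observation time can make it large.

Next consider a particle hopping symmetrically between neighboring sites of a periodic cubic lattice, with total rate $\kappa$. We take the lattice size to infinity before letting $\Nt=\kappa\tau$ grow. The mean number of visited sites is then of order $\sqrt{\Nt}$ in one dimension, $\Nt/\ln\Nt$ in two, and $\Nt$ in three or more~\cite{Dvoretzky}. By Eq.~\eqref{eq:law},
\begin{equation}
\frac{\Femp(\ln\kappa)}{\Fall(\ln\kappa)}\asymp
\begin{cases}
(\kappa\tau)^{-1/2}&\text{in one dimension},\\
1/\ln(\kappa\tau)&\text{in two dimensions},\\
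1&\text{in three or more}.
\end{cases}
\end{equation}
The histogram keeps a finite fraction of the information on the hopping rate exactly when the walk is transient.

\subsection{Damping rate of a thermal oscillator}

The oscillator of Ref.~\cite{Smiga} has levels $n=0,1,\ldots$ and rates
\begin{equation}
W_{n+1,n}=\gamma\bar N(n+1),\qquad W_{n,n+1}=\gamma(\bar N+1)(n+1).
\end{equation}
Its steady state is $p_n\propto e^{-\alpha n}$, with $\alpha=\ln(1+1/\bar N)$. Fix $\bar N$ and let $\tau\to\infty$.

Level $n$ is entered with probability at most $\min(1,p_nr_n\tau)$. Summing over $n$ gives $\Rt\le[1+o(1)]\ln(\gamma\tau)/\alpha$. Conversely, the mean passage time from $0$ to $n$ is
\[
\sum_{i<n}\frac{p_0+\dots+p_i}{p_iW_{i+1,i}}=O\big(e^{\alpha n}/\gamma\big),
\]
and level $0$ is reached in a finite time. For any $\varepsilon>0$, all levels below $(1-\varepsilon)\ln(\gamma\tau)/\alpha$ are thus visited with probability tending to one. Hence $\Rt\sim\ln(\gamma\tau)/\alpha$, and for large $\tau$,
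\begin{equation}
\Femp(\gamma)\asymp\frac{\ln(\gamma\tau)}{\gamma^2\ln(1+1/\bar N)} .
\end{equation}
The information per unit time vanishes, in agreement with Eq.~\eqref{eq:Gauss}, but the information itself is unbounded.

\subsection{Driven ring}\label{sec:ring}

Consider $d$ states on a ring, with fixed clockwise and counterclockwise rates $k_+>k_-\ge0$. Write $k=k_++k_-$ and $j=k_+-k_-$. Let $d\to\infty$ with $\tau/d\to\infty$ and $\tau/d^2\to0$, along times for which the mean number of laps $j\tau/d$ is an integer plus $1/4$. Appendix~\ref{app:ring} proves that
\begin{equation}\label{eq:ring}
\Femp(\ln\kappa)\ge[1-o(1)]\,\frac{j^2}{k}\,\tau .
\end{equation}
The mechanism is that the unfinished last lap leaves an arc of slightly higher bins. The length of this arc measures the fluctuation of the net displacement.

For $k_-=0$, the histogram retains asymptotically all of $\Fall=k\tau$, although only a vanishing fraction of the jumps discover a new state. For $k_->0$, put $s=\frac12\ln(k_+/k_-)$. Then $j^2\tau/k=(\sigma_\tau/2)\tanh(s)/s$, while $\Rt<d=o(\sigma_\tau)$. Taking $s$ small shows that the coefficient $1/2$ in Eq.~\eqref{eq:TUR} is optimal, whatever the value of $C$.

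Finally, there is an $\varepsilon>0$ such that $\Femp\ge j^2\tau/(2k)$ for all large $d$ and all such times in $[\varepsilon d^2/2,\varepsilon d^2]$. Otherwise we could extract a sequence with $d\ll\tau\ll d^2$ that violates Eq.~\eqref{eq:ring}. A driven system can therefore store information of order $d^2$ in $d$ bins, against order $d$ at equilibrium. Norris, Peres and Zhai~\cite{Norris} found an analogous quadratic gap between general and reversible chains for the concentration of hitting times, also attained on a cycle.

\section{Conclusions}

At equilibrium, each newly occupied bin of a histogram supplies about one unit of Fisher information on the logarithm of the overall rate. Further visits change the total by at most a constant factor, and the statistic~\eqref{eq:test} extracts a fixed fraction of it. Obtaining substantially more requires dissipation, at an asymptotic cost of at least two units of entropy production per unit of information.

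These are statements about local estimation from exactly known occupation times. We have not optimized $c$ and $C$, and we have proved the lower bound in Eq.~\eqref{eq:law} only under detailed balance. We do not know whether that bound holds for all driven systems, or whether $d^2$ is the largest order they can reach.

\appendix

\section{Conditional law of the jump counts}\label{app:law}

We follow Proposition~2.1 of Ref.~\cite{Huang}, which is stated there for symmetric rates. Fix a sequence of visited states and put $k_y=\sum_xK_{xy}$. The sequence contains $k_y+1$ sojourns in each $y\in\V$. Integrating over their durations at fixed $\bm L$ gives the density
\[
p_{X_0}\,e^{-\sum_yr_yL_y}\prod_{x,y}W_{xy}^{N_{xy}}\prod_{y\in\V}\frac{L_y^{k_y}}{k_y!}
\]
on the simplex $\sum_{y\in\V}L_y=\tau$.

The counts of any sequence satisfy Eq.~\eqref{eq:constraint}. Conversely, fix the endpoints, a spanning tree $\mathcal T$ of $\V$ directed towards $X_\tau$, and counts $K$ satisfying that equation. By the bijection behind the BEST theorem~\cite{BEST}, each choice of an order for the $k_y$ exits from every $y$, with the exit in $\mathcal T$ appended last, produces exactly one sequence. There are $\prod_y\big(k_y!/\prod_xK_{xy}!\big)$ choices. The joint density of $(Y,K)$ is therefore
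\begin{equation}
p_{X_0}\,e^{-\sum_yr_yL_y}\prod_{(y\to x)\in\mathcal T}W_{xy}\;\prod_v\frac{\mu_v^{K_v}}{K_v!}\;\ind\Big[\sum_vK_vv=m\Big].
\end{equation}
Its dependence on $K$ is the stated conditioned Poisson law.

\section{Proof of Eq.~\eqref{eq:overlap}}\label{app:overlap}

The walk $Z_t$ is the sum of a symmetric walk with rates $\beta_v$ and an independent walk with rates $\mu_v-\beta_v$. The law of the symmetric part is
\begin{equation}
\tilde P_t(z)=\int e^{iz\cdot\vartheta-t\mathcal E(\vartheta)}\,d\vartheta,\qquad
\mathcal E(\vartheta)=\sum_v\beta_v\big[1-\cos(v\cdot\vartheta)\big],
\end{equation}
where $d\vartheta$ is the uniform probability measure on $(\mathbb R/2\pi\mathbb Z)^{\V}$. Thus $\rho_v(t):=\tilde P_t(v)/\tilde P_t(0)\in[0,1]$ is a two-point function of an XY ferromagnet at inverse temperature $t$. Related angular integrals for occupation times appear in Ref.~\cite{Brydges}.

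We first need the inequality
\begin{equation}\label{eq:RSD}
\sqrt{\tilde P_t(z+v)\tilde P_t(z-v)}\ge\rho_v(t)\,\tilde P_t(z).
\end{equation}
It was proved for lattice Gaussians by Regev and Stephens-Davidowitz~\cite{Regev}, and transferred to symmetric walks on finite Abelian groups by Price~\cite{Price}. Here is a direct proof using Ginibre's duplication of variables~\cite{Ginibre}. In the double integral for $\tilde P_t(z)\tilde P_t(z')$, substitute $\vartheta=\varphi+\varphi'$ and $\vartheta'=\varphi-\varphi'$. This preserves the uniform measure, and
\[
\mathcal E(\vartheta)+\mathcal E(\vartheta')=2\sum_v\beta_v\big[1-\cos(v\cdot\varphi)\cos(v\cdot\varphi')\big].
\]
The Boltzmann weight therefore expands as $\sum_i\lambda_iG_i(\varphi)G_i(\varphi')$, where $\lambda_i\ge0$ and each $G_i$ is a product of cosines. Their Fourier coefficients $\hat G_i$ are real, and
\[
\tilde P_t(z)\tilde P_t(z')=\sum_i\lambda_i\,\hat G_i(z+z')\,\hat G_i(z-z').
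\]
Set $z'=v$ and apply the Cauchy--Schwarz inequality. The two sums of squares equal $\tilde P_t(z\pm v)\tilde P_t(0)$ by the same identity, which proves Eq.~\eqref{eq:RSD}.

By Cauchy--Schwarz again, Eq.~\eqref{eq:RSD} survives convolution with any probability distribution. It therefore holds for $P_t$, with the same $\rho_v(t)$. Applying it to both factors of $\pi_t$ and using the inequality of arithmetic and geometric means, we find
\[
\sqrt{\pi_t(z+v)}+\sqrt{\pi_t(z-v)}\ge2\sqrt{\rho_v(t)\rho_v(1-t)}\,\sqrt{\pi_t(z)} .
\]
Multiplying by $\sqrt{\pi_t(z)}$ and summing over $z$ gives
\begin{equation}\label{eq:epsrho}
\epsilon_v(t)\le1-\sqrt{\rho_v(t)\rho_v(1-t)}\le[1-\rho_v(t)]+[1-\rho_v(1-t)] .
\end{equation}

It remains to bound $\sum_v\beta_v[1-\rho_v(t)]$, which is the thermal energy $\langle\mathcal E\rangle_t$ of the XY model. By rotation invariance, fix one angle at zero and take the other $R-1$ in $[-\pi,\pi]$. Fold each angle by $\vartheta_x\mapsto|\vartheta_x|/2$. Two angles at distance $s\le\pi$ on the circle end up at distance at most $s/2$, and $1-\cos(s/2)\le(1-\cos s)/2$. Hence $\mathcal E(|\vartheta|/2)\le\mathcal E(\vartheta)/2$. Each folded angle has density at most $4$ relative to the uniform measure, so
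\[
\tilde P_{t/2}(0)\le\int e^{-t\mathcal E(|\vartheta|/2)}d\vartheta\le4^{R-1}\tilde P_t(0).
\]
On the other hand, Jensen's inequality gives $\tilde P_{t/2}(0)/\tilde P_t(0)=\langle e^{t\mathcal E/2}\rangle_t\ge e^{t\langle\mathcal E\rangle_t/2}$. Therefore
\begin{equation}
\langle\mathcal E\rangle_t\le\frac{2\ln4}{t}(R-1)\le\frac{3(R-1)}t .
\end{equation}
Using this at $t$ and at $1-t$ in Eq.~\eqref{eq:epsrho} proves Eq.~\eqref{eq:overlap}.

\section{Proof of Eq.~\eqref{eq:H}}\label{app:H}

For each pair $x,y\in\V$, split the occupation times as $L=L'+L''$, before and after the time $\max(t_x,t_y)$. The function $(\sqrt\mu-\sqrt{\mu'})^2$ is convex and homogeneous of degree one, hence subadditive. Thus $H\le H'+H''$, where the two terms are built from $L'$ and $L''$. If $t_x>t_y$, then $L'_x=0$ and the pair contributes $W_{xy}L_y(t_x)$ to $H'$. So $H'\le\Lambda$, and $\E[H']\le\Rt$ by Eq.~\eqref{eq:Lambda}.

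For $H''$, write $\ell_x=L''_x/p_x$ and $\ell_y=L''_y/p_y$, with both set to zero unless $x,y\in\V$. Label the pair so that $f_{xy}\ge f_{yx}$. Then
\[
\sqrt{W_{xy}L''_y}-\sqrt{W_{yx}L''_x}=\big(\sqrt{f_{xy}}-\sqrt{f_{yx}}\big)\sqrt{\ell_y}+\sqrt{f_{yx}}\,\big(\sqrt{\ell_y}-\sqrt{\ell_x}\big).
\]
Put $f^{\min}_{xy}=\min(f_{xy},f_{yx})$. Since $\E[\ell_y]\le\tau$, Minkowski's inequality gives
\begin{equation}\label{eq:Hsplit}
\sqrt{\E[H'']}\le\sqrt{\Gamma_\tau}+\Big(\sum_{x<y}f^{\min}_{xy}\,\E\big[(\sqrt{\ell_x}-\sqrt{\ell_y})^2\big]\Big)^{1/2}.
\end{equation}

Let $h_z$ be the probability of reaching $x$ before $y$ from $z$. This function is harmonic outside $\{x,y\}$. Summation by parts, using stationarity, shows that
\begin{equation}\label{eq:cap}
\mathcal C_{xy}:=p_x\sum_zW_{zx}(1-h_z)=\frac12\sum_{z\ne z'}f_{zz'}(h_z-h_{z'})^2 .
\end{equation}
The second form is symmetric in $x$ and $y$. We claim that
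\begin{equation}\label{eq:twopoint}
\mathcal C_{xy}\,\E\big[(\sqrt{\ell_x}-\sqrt{\ell_y})^2\big]\le C\,\Prob(x,y\in\V).
\end{equation}
Granting this, the sum in Eq.~\eqref{eq:Hsplit} is at most $C\,\E\big[\sum_{x<y\in\V}f^{\min}_{xy}/\mathcal C_{xy}\big]$. View $\V$ as an electrical network with conductances $f^{\min}$. By Eq.~\eqref{eq:cap} and the Dirichlet principle, $1/\mathcal C_{xy}$ is at most the effective resistance between $x$ and $y$ in this network. Foster's theorem~\cite{Foster} states that conductance times effective resistance, summed over the edges of a finite network, equals the number of vertices minus the number of components. The sum in Eq.~\eqref{eq:Hsplit} is thus at most $C\Rt$, which proves Eq.~\eqref{eq:H}.

To prove Eq.~\eqref{eq:twopoint}, apply the strong Markov property at $\max(t_x,t_y)$. By symmetry, it suffices to start at $x$, run for an arbitrary fixed time $t>0$, and show that
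\[
\E\big[(\sqrt{s_x}-\sqrt{s_y})^2\big]\le C,\qquad s_z=\mathcal C_{xy}L_z(t)/p_z .
\]
Use $s=\mathcal C_{xy}L_x/p_x$ as a clock. By Eq.~\eqref{eq:cap}, excursions from $x$ that reach $y$ occur at unit rate in $s$. Each adds an independent exponential amount of mean one to $\mathcal C_{xy}L_y/p_y$. Call the resulting compound Poisson process $J(s)$, so that $J(s_x-)\le s_y\le J(s_x)$.

Let $\Xi(a)$ be the supremum of $(\sqrt s-\sqrt{s'})^2$ over $a<s\le2a$ and $J(s-)\le s'\le J(s)$. For $a<1$ we have $\Xi(a)\le2+J(2)$. For $a\ge1$ we have $\Xi(a)\le\sup_{s\le2a}[J(s)-s]^2/a$. The martingale $J(s)-s$ has fourth moment $24s+12s^2$, so Doob's inequality gives $\|\Xi(a)\|\le C$ for every $a>0$.

We now show that $s_x$ is concentrated on a bounded number of dyadic scales. The physical times needed to advance the clock by $s$, and then by a further $s'$, are independent. If their sum is less than $t$, so is each of them. Hence $G(s)=\Prob(s_x>s)$ satisfies $G(s+s')\le G(s)G(s')$. Let $s_0=\min\{s:G(s)\le1/2\}$, which is positive and finite. For $i\ge0$ we get $G(2^is_0)\le2^{-2^i}$. For $i\ge1$ we get $G(2^{-i}s_0)^{2^{i-1}}\ge G(s_0/2)>1/2$, and so $1-G(2^{-i}s_0)\le2^{1-i}$. It follows that
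\[
\Prob\big(2^is_0<s_x\le2^{i+1}s_0\big)\le4\cdot2^{-|i|},\qquad i\in\mathbb Z .
\]
The Cauchy--Schwarz inequality on each scale now gives
\[
\E\big[(\sqrt{s_x}-\sqrt{s_y})^2\big]\le\sum_{i\in\mathbb Z}2\cdot2^{-|i|/2}\,\|\Xi(2^is_0)\|\le C .
\]

\section{Proof of Eq.~\eqref{eq:noise}}\label{app:variance}

Let $\nu_x$ count the jumps into $x$, so that $\E[\nu_x]=p_xr_x\tau$, and put $\mathcal U=1+\E[\nu_x|X_0=x]$. We have $\nu_x^2\le2\sum_{i\le\nu_x}(\nu_x-i+1)$. The strong Markov property at each entrance then gives $\E[\nu_x^2]\le2\,\mathcal U\,\E[\nu_x]$. Counting entrances up to time $2\tau$ gives $2\E[\nu_x]\ge\Prob(\nu_x>0)\,\mathcal U$. Thus, even without detailed balance,
\begin{equation}\label{eq:renewal}
\E[\nu_x^2]\le\frac{4\,\E[\nu_x]^2}{\Prob(\nu_x>0)} .
\end{equation}
Under detailed balance the number of exits has the same law as $\nu_x$. Hence $\Prob(\nu_x>0)\le4\E[n_x]^2/\E[n_x^2]$. For states with $r_x\tau<1$ we use instead $\Prob(\nu_x>0)\le p_xr_x\tau\le e\,p_xr_x\tau e^{-r_x\tau}$. Since $R-1\le\sum_x\ind[\nu_x>0]$, we obtain $\Rt\le4Q_*+eQ'$. This gives the second part of Eq.~\eqref{eq:noise}.

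For the variance, Eq.~\eqref{eq:M} gives
\begin{equation}\label{eq:Thetasplit}
\Theta=\sum_{x\in\mathcal F}w_x(M_x^2-a_x)+\sum_{x\in\mathcal F}w_x(\delta_x^2-2\delta_xM_x)+\ind[R=1].
\end{equation}
We use the Burkholder--Davis--Gundy (BDG) inequality $\E[\sup_t|M_t|^4]\le C\,\E\big[[M]^2\big]$, for a martingale that starts at zero and has quadratic variation $[M]$. It gives $\E[M_x^4]\le C\,\E[n_x^2]$. Also, $\E[(n_x-a_x)^2]=\E[n_x]\le\E[n_x^2]$, so $\E[a_x^2]\le4\E[n_x^2]$. Therefore $\|M_x^2-a_x\|^2\le C\,\E[n_x^2]$.

Each $M_x^2-a_x$ is a martingale of finite variation, and one transition causes a jump in at most two of them. The mean square of such a martingale is the expected sum of its squared jumps. The first sum in Eq.~\eqref{eq:Thetasplit} therefore has mean square at most
\[
2\sum_{x\in\mathcal F}w_x^2\|M_x^2-a_x\|^2\le C\sum_{x\in\mathcal F}w_x^2\,\E[n_x^2]=CQ .
\]
The second sum has at most two nonzero terms. Using $|\delta_x|\le\min(1,n_x)$ and $\E[M_x^2]=\E[n_x]$, its mean square is at most $20\sum w_x^2\E[n_x]\le20Q$. The last term has variance at most $\Prob(R>1)\le\Rt$. This proves the first part of Eq.~\eqref{eq:noise}.

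The same moment estimates, applied to the rescaled rates, show that $\E[\Theta^2]$ is locally bounded in $\theta$. This justifies the use of Eq.~\eqref{eq:CR}.

\section{Proof of Eq.~\eqref{eq:ring}}\label{app:ring}

Put $w=\sqrt{k\tau}$, so that $w\to\infty$ and $w/d\to0$. Fix a smooth function $h$ of compact support. In this appendix constants may depend on $h$ and $k_\pm$. Define an even kernel on the ring by
\[
G(z)=h\big((|z|-d/4)/w\big),\qquad-d/2<z\le d/2 .
\]
For large $d$ it vanishes near $z=0$ and $z=d/2$. Equation~\eqref{eq:M} does not require detailed balance. With $*$ denoting convolution on the ring, it gives
\begin{equation}\label{eq:ringtest}
\Theta:=-\frac12\sum_{x,y}G(x-y)\Delta_x\Delta_y
=G(X_\tau-X_0)+(G*M)_{X_\tau}-(G*M)_{X_0}-\frac12M\cdot(G*M).
\end{equation}
We show that the last three terms vanish in mean square.

The walk completes a lap with probability tending to one. Since $n_x\le2\nu_x+1$, Eq.~\eqref{eq:renewal} gives $\|n_x\|\le C\tau/d$. Let $\nabla$ be the forward difference. For any kernel $G'$, the martingale $(G'*M)_z$ has quadratic variation at most $\sum_xn_x|\nabla G'(z-x-1)|^2$. The BDG and Minkowski inequalities then give
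\[
\E\Big[\sup_{t\le\tau}|(G'*M)_z|^4\Big]\le C\Big(\frac\tau d\sum_x|\nabla G'(x)|^2\Big)^2 .
\]
We have $\sum|\nabla G|^2\le C/w$ and $\sum|\nabla^2G|^2\le C/w^3$. Hence
\begin{equation}\label{eq:ringmoments}
\E\big[|(G*M)_z|^4\big]\le C\frac{w^2}{d^2},\qquad
\E\Big[\sup_{t\le\tau}|(\nabla G*M)_z|^4\Big]\le\frac C{w^2d^2} .
\end{equation}

For any function $\Phi$ on the ring, compare $\Phi_z$ with its average over $\lceil w\rceil$ consecutive sites. H\"older's inequality gives $\max|\Phi|^4\le C\big(w^{-1}\sum|\Phi|^4+w^3\sum|\nabla\Phi|^4\big)$. By Eq.~\eqref{eq:ringmoments},
\[
\E\Big[\max_z|(G*M)_z|^4\Big]\le Cw/d\to0 .
\]
This controls the two middle terms of Eq.~\eqref{eq:ringtest}.

Because $G(0)=G(\pm1)=0$, the quadratic form $M\cdot(G*M)$ is a martingale. A transition across the bond $\{x,x+1\}$ changes it by $\pm2(\nabla G*M)_x$, evaluated just before the jump. Its mean square is therefore at most
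\[
4\sum_x\E\Big[n_x\sup_{t\le\tau}|(\nabla G*M)_x|^2\Big]\le C\,d\cdot\frac{w^2}d\cdot\frac1{wd}=C\frac wd\to0 .
\]

Let $N_\pm$ be the numbers of clockwise and counterclockwise steps, which are independent Poisson variables of means $k_\pm\tau$. Put $\xi=(N_+-N_--j\tau)/w$. By our choice of times, $X_\tau-X_0=d/4+w\xi$ modulo $d$. Hence $G(X_\tau-X_0)=h(\xi)$ with probability tending to one, and $\|\Theta-h(\xi)\|\to0$.

The score is $S=N_++N_--k\tau$, with $\|S\|=w$. The pair $(S/w,\xi)$ converges in law to jointly Gaussian variables of unit variance and correlation $j/k$. As $h$ is bounded and continuous, Eq.~\eqref{eq:projection} yields
\[
\liminf\frac{\Femp}{k\tau}\ge\frac{j^2}{k^2}\,\frac{\E[\xi_0h(\xi_0)]^2}{\E[h(\xi_0)^2]},
\]
where $\xi_0$ is a standard Gaussian. Letting $h(\xi_0)$ approach $\xi_0$ in mean square proves Eq.~\eqref{eq:ring}.

\end{document}
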